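# Optimal Polynomial-Time Forecasting for Approximately Grouped Network Autoregression under a Random CSP Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grouped network autoregression (GNAR) model lets the influence of one node on another depend on the latent groups of both. Its theory concerns the global minimizer of a non-convex loss, which available algorithms are not known to find efficiently. We study what can be guaranteed in polynomial time on an arbitrary known network, assuming stability, bounded parameters and independent sub-Gaussian innovations. With $T$ periods and a fixed number $G$ of groups, least squares has excess forecasting risk of order $1/T$, up to logarithms and a multiple of the GNAR approximation error. We propose a semidefinite program that attains $\min\{(G/T^2)^{1/3},T^{-1/2}\}$ plus a multiple of the same approximation error. It needs no condition on network size, degrees, group sizes or group separation. Under the random constraint satisfaction (CSP) hypothesis of Barak, Kindler and Steurer, no polynomial-time forecaster improves this rate by more than a constant factor on all large networks. The lower bound holds for $G\ge4$ with i.i.d. Gaussian innovations and arbitrarily small misspecification. It also holds for $G\ge7$ with exact specification and unequal innovation variances.

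**KEY WORDS:** Computational lower bound, Latent group structure, Network autoregressive model, Semidefinite programming.

## 1 Introduction

Time series recorded on social and financial networks are often short compared with the number of nodes. Information must then be pooled across nodes, even though nodes behave differently. Latent groups are a common compromise between these two needs.

Consider $N$ nodes with a known adjacency matrix $(a_{ij})$, where $a_{ij}=1$ if $i$ follows $j$, and $a_{ii}=0$. Let $\mathcal N_i=\{j:a_{ij}=1\}$, $n_i=|\mathcal N_i|$ and $w_{ij}=a_{ij}/n_i$, with $0/0=0$. We observe responses $\{Y_{it}\}_{t=0}^T$ and covariates $\mathbf z_i\in\mathbb R^p$. The GNAR model of Zhu, Xu and Fan (2025) is

$$
Y_{it}=\sum_{j\ne i}\beta_{g_ig_j}w_{ij}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}+\mathbf z_i^\top\boldsymbol\zeta_{g_i}+\varepsilon_{it},\tag{1.1}
$$

with unknown memberships $g_i\in\{1,\dots,G\}$. It extends the homogeneous model of Zhu et al. (2017), and the model of Zhu and Pan (2020), where $\beta_{gg'}$ depends only on $g$.

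For fixed $G$, model (1.1) has a bounded number of unknown bits per node. This suggests an excess risk near $1/T$ on every network. However, the coefficients $\beta_{g_ig_j}$ couple the memberships of connected nodes, so fitting the model is a combinatorial problem. We ask how much of the statistical benefit of grouping survives when the fit has to be computed.

### 1.1 Comparison to existing works

Zhu, Xu and Fan (2025) prove consistency of the global least-squares estimator. They assume that the groups are separated in $(\nu_g,\boldsymbol\zeta_g)$ and that $T$ dominates a polynomial in the degrees and $\log N$. For their algorithm they prove local convergence. Andreou, Baek and Pipiras (2027) obtain nonasymptotic results that allow an unknown sparse network, and compute their estimator by mixed integer programming. Li et al. (2023) cluster node-wise estimates in a time-varying model, which is efficient but relies on separation. These works recover the groups, which we do not attempt. Our guarantees concern forecasts, and apply even when the groups are not identifiable.

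Computational gaps are known in related problems. Zhang, Wainwright and Jordan (2014) give one for prediction in sparse regression, for algorithms that must return a sparse vector. Luo and Gao (2024) give a low-degree lower bound for graphon estimation, where the gap grows with the number of blocks. Our gap occurs with four groups and changes the exponent of $T$. It applies to forecasters of any form, and the regressors are generated by the model itself.

We use several existing ideas. Max-norm constraints and their analysis by Grothendieck's inequality come from matrix completion (Srebro and Shraibman, 2005; Cai and Zhou, 2016). Adding a ridge component to a structured component resembles the estimator of Chernozhukov, Hansen and Liao (2017). Our treatment of dependent regressors builds on the recursion of Lai and Wei (1982). Deriving hardness of learning from hardness of refutation follows Daniely, Linial and Shalev-Shwartz (2014). Like Bonhomme, Lamadon and Manresa (2022), we allow the groups to be only an approximation.

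### 1.2 Main Contributions and Organization

Define

$$
r_{G,T}=\min\{(G/T^2)^{1/3},\,T^{-1/2}\}.
$$

First, for stable models with bounded parameters and independent sub-Gaussian innovations, we give a polynomial-time estimator with excess risk at most a constant times the sum of $r_{G,T}$ and the GNAR approximation error. The constant does not depend on the network.

Second, under a random CSP hypothesis, we show that $r_{G,T}$ is optimal in polynomial time, in both $G$ and $T$ and without logarithmic factors. Here $G$ and $T$ are arbitrary but fixed, and $N$ grows. The result needs either $G\ge4$ and arbitrarily small misspecification, or $G\ge7$ and unequal innovation variances. It does not cover the subclass that is both exactly specified and homoscedastic.

Section 2 gives the upper bounds and Section 3 the lower bound. Section 4 concludes. All proofs are in the Appendices.

**Notations.** Write $[n]=\{1,\dots,n\}$ and $\mathbf y_t=(Y_{1t},\dots,Y_{Nt})^\top$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\asymp b$ if $a/b$ lies between positive absolute constants. Constants $C$ depend only on the numbers $\sigma,\kappa,R$ introduced below, and may change between lines.

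## 2 Model Estimation

### 2.1 Conditions and Forecasting Risk

We let the data follow a network autoregression with unrestricted edge effects,

$$
Y_{it}=\sum_{j\ne i}\gamma_{ij}w_{ij}Y_{j(t-1)}+\gamma_{ii}Y_{i(t-1)}+\mu_i+\varepsilon_{it}.\tag{2.1}
$$

Model (1.1) is a special case. Fix $\sigma\ge1$, $\kappa\in[1/2,1)$ and $R\ge1$, and let $T\ge2$ throughout.

**Condition 1.** (Distribution) The $\varepsilon_{it}$, $i\in[N]$, $t\in\mathbb Z$, are independent. Their laws may depend on $i$ but not on $t$, and $E\exp(u\varepsilon_{it})\le\exp(\sigma^2u^2/2)$ for all $u$.

**Condition 2.** (True Parameters) For every $i$, $|\gamma_{ii}|+\max_{j\in\mathcal N_i}|\gamma_{ij}|\le\kappa$ and $|\mu_i|\le R$. The data come from the stationary solution of (2.1).

**Condition 3.** (Parameter Space) The covariates are fixed, with $\|\mathbf z_i\|_1\le R$. Each scalar parameter in (1.1) ranges over $[-R,R]$.

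None of these conditions restricts the network or the memberships. Define

$$
\mathbf x_{it}=\big((n_i^{-1/2}Y_{j(t-1)})_{j\in\mathcal N_i},\,Y_{i(t-1)},\,1\big)^\top,\qquad
\mathbf b_i^0=\big((n_i^{-1/2}\gamma_{ij})_{j\in\mathcal N_i},\,\gamma_{ii},\,\mu_i\big)^\top,
$$

so that $Y_{it}=\mathbf x_{it}^\top\mathbf b_i^0+\varepsilon_{it}$. Let $\mathcal B_G$ be the set of stacked vectors $\mathbf b=(\mathbf b_i)_{i\in[N]}$ that arise in this way from (1.1). Both $\mathbf b^0$ and the elements of $\mathcal B_G$ satisfy $\max_i\|\mathbf b_i\|\le2R^2$.

A *forecaster* receives the network, the covariates, the data $\mathbf y_0,\dots,\mathbf y_T$, and a new state $\mathbf y^*$ drawn independently from the stationary law. It returns one-step forecasts $\hat f_1,\dots,\hat f_N$ from that state. With $\mathbf x_i^*$ the regressor built from $\mathbf y^*$, its excess risk is

$$
\mathcal R(\hat f)=\frac1N\sum_{i=1}^NE\big(\hat f_i-\mathbf x_i^{*\top}\mathbf b_i^0\big)^2 .
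$$

We write $\mathcal R(\mathbf b)$ when $\hat f_i=\mathbf x_i^{*\top}\mathbf b_i$. The GNAR approximation error is

$$
\mathcal A_G=\min_{\mathbf b\in\mathcal B_G}\mathcal R(\mathbf b).
$$

It vanishes when (1.1) holds with at most $G$ groups.

### 2.2 The Least-Squares Benchmark

Let $Q(\mathbf b)=(NT)^{-1}\sum_{i,t}(Y_{it}-\mathbf x_{it}^\top\mathbf b_i)^2$. The estimator of Zhu, Xu and Fan (2025) minimizes $Q$ over $\mathcal B_G$. A standard entropy argument gives the following benchmark.

**Theorem 1.** *Assume Conditions 1–3. Let $\hat{\mathbf b}\in\mathcal B_G$ be any estimator, with optimization error $\rho=Q(\hat{\mathbf b})-\min_{\mathcal B_G}Q$. Then*

$$
\mathcal R(\hat{\mathbf b})\le C\Big\{\mathcal A_G+E\rho+\frac{\log G+\log^3T}{T}+\frac{G(G+p)\log T}{NT}\Big\}.
$$

The proof is in Appendix A. For fixed $G$ and $p$, exact minimization therefore attains $1/T$ up to logarithms on every network.

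### 2.3 A Polynomial-Time Estimator

Let $\mathcal M$ be the set of stacked vectors $\mathbf m$ of the form

$$
\mathbf m_i=\big((n_i^{-1/2}\Theta_{ij})_{j\in\mathcal N_i},\,s_i,\,s_i'\big)^\top,\qquad |s_i|,|s_i'|\le R^2.
$$

Here $\Theta$ ranges over the upper right $N\times N$ blocks of positive semidefinite $2N\times2N$ matrices with diagonal entries at most $R\sqrt G$. This range is the max-norm ball of radius $R\sqrt G$.

The set $\mathcal M$ is convex and symmetric. It contains $\mathcal B_G$, because $\beta_{g_ig_j}$ is the inner product of row $g_i$ of $(\beta_{gg'})$ with the $g_j$th unit vector. We propose to solve

$$
\text{minimize }\ Q(\mathbf b)+\frac{\lambda}{NT}\|\mathbf b-\mathbf m\|^2
\quad\text{over }\ \mathbf m\in\mathcal M,\ \ \max_i\|\mathbf b_i\|\le2R^2.\tag{2.2}
$$

Take $\lambda=(T^2/G)^{1/3}$ if $G\le\sqrt T$, and $\lambda=0$ otherwise. Let $(\tilde{\mathbf b},\tilde{\mathbf m})$ be a feasible point whose objective is within $1/T$ of the minimum. Problem (2.2) is a bounded, strictly feasible semidefinite program, so such a point can be found in polynomial time.

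**Theorem 2.** *Assume Conditions 1–3. For every network and every $G\ge1$,*

$$
\mathcal R(\tilde{\mathbf b})\le C(\mathcal A_G+r_{G,T}).
$$

The proof is in Appendix A. If the innovation variances are bounded below by $v>0$, then $\mathcal R(\tilde{\mathbf b})/v$ also bounds $N^{-1}E\|\tilde{\mathbf B}-\mathbf B\|_F^2$, where $\mathbf B$ is the transition matrix and $\tilde{\mathbf B}$ its estimate. Under (1.1), the transition matrix is thus estimated consistently whenever $T\to\infty$, however fast $N$ and the degrees grow.

Informally, the ridge term lets each node fit its $K=T/\lambda$ leading design directions separately, at cost $K/T$. The other directions have small variance, and pooling them through $\mathcal M$ costs $\sqrt{G/(KT)}$. The two costs balance at $K=(GT)^{1/3}$.

## 3 Computational Optimality

### 3.1 The Lower Bound

A *predicate* is a set $\mathcal P\subseteq\{\pm1\}^\Pi$, where $\Pi$ is a finite set of positions. An *instance* on $n$ variables is a list of $\Delta n$ constraints. Constraint $i$ consists of distinct indices $x_{i\pi}\in[n]$ and signs $s_{i\pi}\in\{\pm1\}$, for $\pi\in\Pi$. An assignment $\varphi\in\{\pm1\}^n$ satisfies it if $(s_{i\pi}\varphi_{x_{i\pi}})_{\pi\in\Pi}\in\mathcal P$.

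The *value* of an instance is the largest fraction of constraints satisfied by one assignment. A *random instance* has independent, uniformly distributed constraints. We call $\mathcal P$ *pairwise uniform* if it supports a random vector whose coordinates are pairwise independent uniform signs.

**Condition 4.** (Random CSP Hypothesis) Fix a pairwise uniform predicate, an integer $\Delta\ge1$ and $\epsilon>0$. No randomized polynomial-time algorithm does both of the following for all large $n$:

- accept every instance of value at least $1-\epsilon$ with probability at least $3/4$;
- reject a random instance with probability at least $3/4$.

This is the pairwise uniform case of the hypothesis of Barak, Kindler and Steurer (2013), stated for randomized algorithms. It extends the random 3SAT hypothesis of Feige (2002) and is unproved. As evidence for it, Kothari et al. (2017) show that sum-of-squares refutations of such random instances need degree linear in $n$.

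**Theorem 3.** *Assume Condition 4. There is an absolute constant $c>0$ with the following property. Fix $G$ and $T\ge2$, and let $\hat f$ be any randomized forecaster with running time polynomial in $N$.*

*(a). Let $G\ge4$ and $\delta>0$. For infinitely many $N$, some model (2.1) satisfying Conditions 1–3 has i.i.d. $N(0,1)$ innovations, $\mathcal A_G\le\delta$ and $\mathcal R(\hat f)\ge c\,r_{G,T}$.*

*(b). Let $G\ge7$. For infinitely many $N$, some exact GNAR model (1.1) with at most $G$ groups satisfies Conditions 1–3, has Gaussian innovations with node-specific variances in $(0,1]$, and has $\mathcal R(\hat f)\ge c\,r_{G,T}$.*

*In both cases the out-degrees are bounded independently of $N$.*

The proof is in Appendix B. Since $\delta$ is arbitrary, part (a) excludes any guarantee of the form $C'\mathcal A_G+o(r_{G,T})$, even if $C'$ grows arbitrarily fast with $T$. So Theorem 2 is optimal under Condition 4. The hard models have $\nu_g=0$ and $\boldsymbol\zeta_g=\mathbf 0$, and hence lie outside the separation condition of Zhu, Xu and Fan (2025).

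Combining Theorem 1 with Theorem 3(a) at $\delta=1/T$ gives the following.

**Corollary 1.** *Assume Condition 4, and fix $G\ge4$, $p$ and a sufficiently large $T$. Consider any polynomial-time algorithm with output in $\mathcal B_G$. For infinitely many $N$, its expected optimization error is at least $T^{-2/3}/C$ on some model as in Theorem 3(a).*

In particular, no polynomial-time scheme of initializations and restarts makes a $k$-means type algorithm reliable on all networks.

**Remark 1.** The gap requires $\beta_{gg'}$ to depend on both indices. If it depends on only one, the model lies in a box with $3N$ linear parameters. Least squares over that box is convex, and the proof of Theorem 1 gives it the rate $\log^3T/T$.

### 3.2 The Key Construction

In the hard network, each node receives several common signals through many neighbors. The contributions of these neighbors almost cancel, leaving a small net effect of unknown sign. We need this cancellation to be invisible in the pairwise statistics of the memberships. Binary arithmetic provides it.

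Let $h\ge3$, $M=2^h$ and $K_0=(M-5)^2+1$. A *position* is a triple $\pi=(k,l,\iota)\in[K_0]\times\{0,\dots,h\}\times\{1,2\}$. Its *role* is 1 if $\iota=1$, is 2 if $\iota=2$ and $l<h$, and is 3 if $\iota=2$ and $l=h$.

**Lemma 1.** *There is a random vector of signs $(u_\pi)$ such that*

*(a). $\sum_{l,\iota}2^lu_{(k,l,\iota)}=2$ for every $k$;*

*(b). $Eu_\pi u_{\pi'}=0$ whenever $\pi\ne\pi'$ have the same role.*

For each $k$, the signs encode two consecutive integers. Part (a) forces some digits to have a bias of order $1/M$, which creates cross moments of order $1/M^2$ between different $k$. Sampling without replacement creates negative correlations of order $1/K_0$, and we arrange for the two to cancel exactly. The resulting relation $K_0\asymp M^2$ produces the exponent $2/3$.

## 4 Concluding Remarks

Under Condition 4, and for a fixed $G\ge4$, requiring polynomial time changes the rate in the GNAR oracle inequality from nearly $1/T$ to $T^{-2/3}$. When $G\ge\max(4,\sqrt T)$, no efficient method has a better worst-case rate than fitting each node separately, although Theorem 1 still gives nearly $1/T$ for large $N$ and $G$ polynomial in $T$.

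Three questions remain. First, the optimal polynomial-time rate is open for exactly specified models with equal variances. By Theorem 3(a), any faster method there must lose its advantage under arbitrarily small misspecification. Second, our lower bound does not cover $G=2$ or $3$. Third, it would be useful to identify checkable properties of a given network under which the rate $1/T$ is efficiently attainable.

## Appendix A: Proofs of the Upper Bounds

Put $\mathbf S_i=\sum_t\mathbf x_{it}\mathbf x_{it}^\top$, $\boldsymbol\Sigma_i=E\mathbf S_i/T$ and $\boldsymbol\xi_i=\sum_t\mathbf x_{it}\varepsilon_{it}$. For stacked vectors, write $\|\mathbf u\|_S^2=\sum_i\mathbf u_i^\top\mathbf S_i\mathbf u_i$ and $\langle\boldsymbol\xi,\mathbf u\rangle=\sum_i\boldsymbol\xi_i^\top\mathbf u_i$.

If each $\alpha_{it}$ is determined by the innovations before time $t$, successive conditioning gives

$$
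E\exp\Big\{\sum_{i,t}\big(\alpha_{it}\varepsilon_{it}-\sigma^2\alpha_{it}^2/2\big)\Big\}\le1.\tag{A.1}
$$

### A.1 Two Lemmas

**Lemma 2.** *For each $i$, $E\|\mathbf x_{it}\|^2\le C$ and*

$$
E\sup_{\|\mathbf u\|\le1}\mathbf u^\top(\boldsymbol\Sigma_i-8\mathbf S_i/T)\mathbf u\le C\log^3T/T.
$$

*Proof.* The absolute row sums of $\mathbf B$ are at most $\kappa$. Hence $\mathbf y_t=E\mathbf y_t+\sum_{s\ge0}\mathbf B^s\boldsymbol\varepsilon_{t-s}$, with $|EY_{jt}|\le R/(1-\kappa)$. Each coordinate of $\mathbf B^s\boldsymbol\varepsilon_{t-s}$ is sub-Gaussian with scale $\sigma\kappa^s$. This gives the first claim, and also the second for bounded $T$. Assume now that $T$ is large, and drop the index $i$.

Let $\ell=\lceil\log T/\log(1/\kappa)\rceil$, and define $\mathbf x_t'$ by keeping only the terms $s<\ell$ in the series. The quantity $\|\mathbf x_t'\|^2-1$ is a weighted sum of squared sub-Gaussian variables with total weight at most 2. By Jensen's inequality it has a uniformly exponential tail. So, for a suitable $U=C\log T$, the vector $\bar{\mathbf x}_t=\mathbf x_t'I(\|\mathbf x_t'\|^2\le U)$ satisfies

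$$
E\|\mathbf x_t-\bar{\mathbf x}_t\|^2\le C/T.\tag{A.2}
$$

Define $\bar{\mathbf S}$ and $\bar{\boldsymbol\Sigma}$ from the $\bar{\mathbf x}_t$. Put $D_0=\lfloor T/\ell\rfloor/(54\log T)\ge1$ and $a=U/D_0\le C\log^3T/T$. Let

$$
\mathbf W_t=(\bar{\boldsymbol\Sigma}+a\mathbf I)^{-1/2}\bar{\mathbf x}_t\bar{\mathbf x}_t^\top(\bar{\boldsymbol\Sigma}+a\mathbf I)^{-1/2}.
$$

Then $\operatorname{tr}\mathbf W_t\le D_0$, $E\mathbf W_t\preceq\mathbf I$ and $E\mathbf W_t^2\preceq D_0E\mathbf W_t$.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $\mathbf Z_t$ be independent, centered and symmetric, with $\mathbf Z_t\preceq\mathbf I$ and $\sum E\mathbf Z_t^2\preceq\mathbf V$. Then, for $x\ge\|\mathbf V\|^{1/2}+1/3$,

$$
P\Big\{\lambda_{\max}\Big(\sum\mathbf Z_t\Big)\ge x\Big\}\le\frac{4\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{x^2/2}{\|\mathbf V\|+x/3}\Big).
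$$

Each residue class of $[T]$ modulo $\ell$ indexes $q\ge\lfloor T/\ell\rfloor$ i.i.d. matrices $\mathbf W_t$. Apply the inequality to $\mathbf Z_t=E\mathbf W_t-\mathbf W_t$, with $x=q/2$ and $\mathbf V=qD_0(E\mathbf W_t+\mathbf e\mathbf e^\top)$ for any unit vector $\mathbf e$. Since $qD_0\le\|\mathbf V\|\le2qD_0$, the bound is at most $8D_0\exp\{-q/(18D_0)\}\le8D_0T^{-3}$.

Sum over the $\ell$ classes. With probability at least $1-T^{-2}$,

$$
\bar{\mathbf S}/T\succeq\bar{\boldsymbol\Sigma}-(\bar{\boldsymbol\Sigma}+a\mathbf I)/2,
\qquad\text{that is,}\qquad
\bar{\boldsymbol\Sigma}\preceq2\bar{\mathbf S}/T+a\mathbf I.
$$

We also have $\boldsymbol\Sigma\preceq2\bar{\boldsymbol\Sigma}+(C/T)\mathbf I$ and $\bar{\mathbf S}\preceq2\mathbf S+2\sum_t\|\mathbf x_t-\bar{\mathbf x}_t\|^2\mathbf I$. Combine these three inequalities with (A.2). On the exceptional event, use $\|\boldsymbol\Sigma\|\le C$. ∎

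**Lemma 3.** *For each $\lambda>0$ there are a random variable $D\ge0$ and a random stacked vector $\boldsymbol\psi$ such that*

*(a). simultaneously for all $\mathbf u,\mathbf v$,*

$$
\langle\boldsymbol\xi,\mathbf u\rangle\le\big\{2D\big(\|\mathbf u\|_S^2+\lambda\|\mathbf u-\mathbf v\|^2\big)\big\}^{1/2}+\langle\boldsymbol\psi,\mathbf v\rangle;
$$

*(b). $ED\le CNT/\lambda$;*

*(c). $E\exp\langle\boldsymbol\psi,\mathbf v\rangle\le\exp(\sigma^2\lambda\|\mathbf v\|^2/2)$ for every nonrandom $\mathbf v$.*

*Proof.* Work at one node and drop its index. Define

$$
\mathbf H_t=\lambda\mathbf I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top,\qquad
\boldsymbol\eta_t=\mathbf H_t^{-1}\sum_{s\le t}\mathbf x_s\varepsilon_s,\qquad
q_t=\boldsymbol\eta_t^\top\mathbf H_t\boldsymbol\eta_t,
$$

where the sums start at $s=1$. The following quantities are determined by the innovations before time $t$:

$$
h_t=\mathbf x_t^\top\mathbf H_{t-1}^{-1}\mathbf x_t,\qquad f_t=\mathbf x_t^\top\boldsymbol\eta_{t-1},\qquad \mathbf k_t=\lambda\mathbf H_t^{-1}\mathbf x_t.
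$$

The Sherman–Morrison formula gives

$$
\lambda(\boldsymbol\eta_t-\boldsymbol\eta_{t-1})=\mathbf k_t(\varepsilon_t-f_t),\qquad
q_t-q_{t-1}=\frac{h_t\varepsilon_t^2+2f_t\varepsilon_t-f_t^2}{1+h_t},\tag{A.3}
$$

and $(1+h_t)\mathbf k_t\mathbf k_t^\top=\lambda^2(\mathbf H_{t-1}^{-1}-\mathbf H_t^{-1})$. Summing the last identity yields

$$
\sum_t(1+h_t)(\mathbf k_t^\top\mathbf v)^2
=\lambda\|\mathbf v\|^2-\lambda^2\mathbf v^\top\mathbf H_T^{-1}\mathbf v
=\min_{\mathbf u}\mathcal E(\mathbf u,\mathbf v),\tag{A.4}
$$

where $\mathcal E(\mathbf u,\mathbf v)=\mathbf u^\top\mathbf S\mathbf u+\lambda\|\mathbf u-\mathbf v\|^2$.

For this node set $\boldsymbol\psi_i=\sum_t\mathbf k_t\varepsilon_t$ and $D_i=q_T+\sum_tf_t^2/(1+h_t)$. By (A.3),

$$
ED_i\le\sigma^2\sum_tEh_t\le CT/\lambda.
$$

This proves (b) with $D=\sum_iD_i$.

Next, $\boldsymbol\xi=(\mathbf S+\lambda\mathbf I)\boldsymbol\eta_T$, so (A.3) gives

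$$
\boldsymbol\xi^\top\mathbf u=\big\{\boldsymbol\eta_T^\top\mathbf S\mathbf u+\lambda\boldsymbol\eta_T^\top(\mathbf u-\mathbf v)\big\}-\sum_tf_t\mathbf k_t^\top\mathbf v+\boldsymbol\psi_i^\top\mathbf v.
$$

By Cauchy–Schwarz, the term in braces is at most $(q_T\mathcal E)^{1/2}$. By Cauchy–Schwarz and (A.4), the next term is at most $\{(D_i-q_T)\mathcal E\}^{1/2}$ in absolute value. Together they are at most $(2D_i\mathcal E)^{1/2}$. Cauchy–Schwarz over the nodes proves (a).

Finally, (A.4) gives the nonrandom bound $\sum_{i,t}(\mathbf k_{it}^\top\mathbf v_i)^2\le\lambda\|\mathbf v\|^2$. So (c) follows from (A.1). ∎

In both proofs below, $\bar{\mathbf b}\in\mathcal B_G$ attains $\mathcal A_G$, and $A=\|\bar{\mathbf b}-\mathbf b^0\|_S^2$. Thus $EA=NT\mathcal A_G$. Expanding the squares and using the triangle inequality gives, for any $\mathbf b$ and $\mathbf u=\mathbf b-\bar{\mathbf b}$,

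$$
\|\mathbf u\|_S^2\le2\|\mathbf b-\mathbf b^0\|_S^2+2A
=4A+4\langle\boldsymbol\xi,\mathbf u\rangle+2NT\{Q(\mathbf b)-Q(\bar{\mathbf b})\}.\tag{A.5}
$$

By Lemma 2, any estimator with $\max_i\|\mathbf b_i\|\le2R^2$ satisfies

$$
\mathcal R(\mathbf b)\le\frac{8E\|\mathbf b-\mathbf b^0\|_S^2}{NT}+\frac{C\log^3T}{T}
\le\frac{16E\|\mathbf u\|_S^2}{NT}+16\mathcal A_G+\frac{C\log^3T}{T}.\tag{A.6}
$$

### A.2 Proof of Theorem 1

Let $\mathcal B'\subset\mathcal B_G$ consist of the models whose parameters are integer multiples of $R/T$. Then

$$
\log|\mathcal B'|\le N\log G+G(G+p+1)\log(2T+1).
$$

Define $W=\max_{\mathbf b\in\mathcal B'}\{\langle\boldsymbol\xi,\mathbf b-\bar{\mathbf b}\rangle-\|\mathbf b-\bar{\mathbf b}\|_S^2/16\}$. By (A.1), $E\exp\{W/(8\sigma^2)\}\le|\mathcal B'|$, so $EW\le8\sigma^2\log|\mathcal B'|$.

Round the parameters of $\hat{\mathbf b}$ to obtain $\hat{\mathbf b}-\mathbf r\in\mathcal B'$, with $\max_i\|\mathbf r_i\|\le C/T$. For $\mathbf u=\hat{\mathbf b}-\bar{\mathbf b}$,

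$$
\langle\boldsymbol\xi,\mathbf u\rangle\le W+\|\mathbf u\|_S^2/8+\|\mathbf r\|_S^2/8+\langle\boldsymbol\xi,\mathbf r\rangle.
$$

The last two terms have expectation at most $CN$, since $E\operatorname{tr}\mathbf S_i\le CT$ and $E\|\boldsymbol\xi_i\|\le C\sqrt T$. Substituting in (A.5) gives

$$
E\|\mathbf u\|_S^2\le C\big(NT\mathcal A_G+NT\,E\rho+\log|\mathcal B'|+N\big).
$$

Now apply (A.6). ∎

### A.3 Proof of Theorem 2

Suppose first that $G\le\sqrt T$. Put $\mathbf u=\tilde{\mathbf b}-\bar{\mathbf b}$, $\mathbf v=\tilde{\mathbf m}-\bar{\mathbf b}$ and $\mathcal E=\|\mathbf u\|_S^2+\lambda\|\mathbf u-\mathbf v\|^2$. The pair $(\bar{\mathbf b},\bar{\mathbf b})$ is feasible in (2.2), so

$$
NT\{Q(\tilde{\mathbf b})-Q(\bar{\mathbf b})\}\le N-\lambda\|\mathbf u-\mathbf v\|^2.
$$

By (A.5), Lemma 3(a) and the symmetry of $\mathcal M$,

$$
\mathcal E\le4A+2N+4\langle\boldsymbol\xi,\mathbf u\rangle
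\le4A+2N+\mathcal E/2+16D+8\sup_{\mathbf m\in\mathcal M}\langle\boldsymbol\psi,\mathbf m\rangle.
$$

Grothendieck's inequality states that the maximum of a linear functional over the max-norm unit ball is at most twice its maximum over rank-one sign matrices. Therefore

$$
\sup_{\mathbf m\in\mathcal M}\langle\boldsymbol\psi,\mathbf m\rangle
\le2R\sqrt G\max_{\mathbf m\in\mathcal V_1}\langle\boldsymbol\psi,\mathbf m\rangle+R^2\max_{\mathbf m\in\mathcal V_2}\langle\boldsymbol\psi,\mathbf m\rangle.
$$

In $\mathcal V_1$, $\Theta$ is a rank-one sign matrix and $s_i=s_i'=0$. In $\mathcal V_2$, $\Theta=0$ and $s_i,s_i'\in\{\pm1\}$. Each set has at most $4^N$ elements, of squared norm at most $2N$. By Lemma 3(c), each maximum has expectation at most $CN\sqrt\lambda$. Hence

$$
\frac{E\mathcal E}{NT}\le C\Big(\mathcal A_G+\frac1T+\frac1\lambda+\frac{\sqrt{G\lambda}}T\Big)\le C\big\{\mathcal A_G+(G/T^2)^{1/3}\big\}.
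$$

Since $\log^3T/T\le CT^{-2/3}$, (A.6) completes this case.

Suppose next that $G>\sqrt T$, so that (2.2) has no penalty. Put $\mathbf u=\tilde{\mathbf b}-\mathbf b^0$. Feasibility of $\mathbf b^0$ gives $\|\mathbf u\|_S^2\le2\langle\boldsymbol\xi,\mathbf u\rangle+N$. Apply Lemma 3 with $\sqrt T$ in place of $\lambda$ and $\mathbf v=\mathbf 0$:

$$
\|\mathbf u\|_S^2\le\big(\|\mathbf u\|_S^2+\sqrt T\|\mathbf u\|^2\big)/2+4D+N.
$$

As $\|\mathbf u\|^2\le CN$, we obtain $E\|\mathbf u\|_S^2\le CN\sqrt T$. The first inequality in (A.6) finishes the proof. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Proof of Lemma 1

For an integer $x$ and $0\le l<h$, let $D_l(x)=1$ if binary digit $l$ of $x\bmod M$ is one, and $D_l(x)=-1$ otherwise. Then $\sum_{l<h}2^lD_l(x)=2(x\bmod M)-(M-1)$.

Let $U_1,\dots,U_{K_0}$ be independent and uniform on $\{0,\dots,M-1\}$. Independently, let $\tau$ be uniform among the sign vectors of length $K_0$ with sum zero. These exist because $K_0$ is even. We have $E\tau_k=0$ and $E\tau_k\tau_{k'}=-(M-5)^{-2}$ for $k\ne k'$.

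Define signs $V_k,V_k'$ by the following table, where "fresh" means drawn independently for each $k$.

| $U_k$ | $(V_k,V_k')$ |
|---|---|
| $M-1$ | $(-1,+1)$ |
| $M-2$ or $M-3$ | both equal to a fresh sign with mean $1/2$ |
| $M-4$ or $0$ | both equal to a fresh sign with mean $-1/2$ |
| any other value | both equal to $\tau_k$ |

For $l<h$, set

$$
u_{(k,l,1)}=-D_l(U_k),\quad u_{(k,l,2)}=D_l(U_k+1),\qquad u_{(k,h,1)}=-V_k,\quad u_{(k,h,2)}=V_k'.
$$

The sum in (a) equals $2+0$ if $U_k<M-1$, and $-2(M-1)+2M$ if $U_k=M-1$. This proves (a).

For (b), the signs $D_l(U_k)$ are independent and uniform over all $(k,l)$, and so are the signs $D_l(U_k+1)$. This handles pairs in which both levels are below $h$.

For $k\ne k'$, $V_k$ is independent of $U_{k'}$, so $EV_kD_l(U_{k'})=0$. For the same $k$,

$$
M\,EV_kD_l(U_k)=-1+\tfrac12\big\{D_l(M-2)+D_l(M-3)-D_l(M-4)-D_l(0)\big\}=0,
$$

because the expression in braces equals 2 in each of the cases $l=0$, $l=1$ and $l\ge2$.

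Finally, given $\tau$, the $V_k$ are independent with means $\{-1+(M-5)\tau_k\}/M$. So for $k\ne k'$,

$$
EV_kV_{k'}=\{1+(M-5)^2E\tau_k\tau_{k'}\}/M^2=0.
$$

The $V_k'$ have conditional means $\{1+(M-5)\tau_k\}/M$, and the same calculation applies. ∎

### B.2 A Lemma for Exact Specification

The next lemma lets us fit the few unsatisfied constraints exactly. It is needed only for Theorem 3(b).

**Lemma 4.** *Fix $\Delta$, and let $\mathcal S_1,\dots,\mathcal S_{\Delta n}$ be independent uniform five-element subsets of $[n]$. There is $\epsilon>0$ such that the following holds with probability tending to one. For every $I\subseteq[\Delta n]$ with $|I|\le\epsilon\Delta n$ and all signs $(e_i)_{i\in I}$, some $\varpi\in\{-1,0,1\}^n$ satisfies $\sum_{x\in\mathcal S_i}\varpi_x=e_i$ for all $i\in I$.*

*Proof.* For $3.5q\le n$, the probability that some $q$ of the sets cover at most $3.5q$ points is at most

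$$
\binom{\Delta n}{q}\binom{n}{\lfloor3.5q\rfloor}\Big(\frac{\lfloor3.5q\rfloor}{n}\Big)^{5q}\le\big\{C\Delta(q/n)^{1/2}\big\}^q.
$$

For small $\epsilon$, the sum over $1\le q\le\epsilon\Delta n$ tends to zero.

Outside this event, any $q\le\epsilon\Delta n$ sets cover more than $3.5q$ points with $5q$ incidences. More than $2q$ points are then covered exactly once, so one of the sets has three points that lie in none of the others. Remove that set and solve the remaining equations by induction. Its three private coordinates must sum to a prescribed integer in $[-3,3]$, which is possible. ∎

### B.3 Proof of Theorem 3

Suppose that $\mathcal R(\hat f)<c\,r_{G,T}$ for all large $N$ on all models of the type constructed below. We build an algorithm that violates Condition 4. As usual, real inputs are read to polynomially many bits, and Gaussian variables are sampled to that precision with negligible error.

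**Step 1: Constants.** Let $G'=G$ in case (a) and $G'=G-3$ in case (b). Let $J$ be the largest power of two with $4J\le G'$ and $J\le\sqrt T$. With $M$ and $K_0$ as in Lemma 1, put

$$
K=JK_0,\qquad
\Omega=\begin{cases}4M-2&\text{in case (a)},\\4M+3&\text{in case (b)},\end{cases}
\qquad\theta=\frac1{8K\Omega}.
$$

Take the smallest $h\ge3$ for which $\theta\le1/(100\sqrt T)$. We have $\theta\asymp1/(JM^3)$ and $J\asymp\min(G,\sqrt T)$. Minimality of $h$, together with $J\le\sqrt T$, gives $JM^3\asymp\sqrt T$. Therefore

$$
K\theta^2\asymp JM^2/T\asymp(J/T^2)^{1/3}\asymp r_{G,T}.\tag{B.1}
$$

Let $L\ge1$ be an integer and $d=2LK\Omega$. We fix $L$, $\Delta\ge3d$ and $\epsilon$ in Step 4. None of them depends on $n$.

**Step 2: The predicate.** Split $[K]$ into $J$ batches of size $K_0$, indexed by $\mathbb F_2^{\log_2J}$. Let $\Pi=[K]\times\{0,\dots,h\}\times\{1,2\}$. A position $\pi=(k,l,\iota)$ has weight $\omega_\pi=2^l$, batch $o_\pi$ and role $r_\pi$. We identify the three roles with the nonzero vectors of $\mathbb F_2^2$. Let $\Pi_k$ be the set of positions with first coordinate $k$, so that $\sum_{\pi\in\Pi_k}\omega_\pi=4M-2$.

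The set $\Gamma=\mathbb F_2^2\times\mathbb F_2^{\log_2J}$ will index $4J$ groups. For $g=(\alpha,\eta)\in\Gamma$, put $\chi_\pi(g)=(-1)^{r_\pi\cdot\alpha+o_\pi\cdot\eta}$. Define

$$
\mathcal P=\Big\{v\in\{\pm1\}^\Pi:\ \text{for some }g\in\Gamma,\ \sum_{\pi\in\Pi_k}\omega_\pi\chi_\pi(g)v_\pi=2\ \text{ for all }k\in[K]\Big\}.\tag{B.2}
$$

This predicate is pairwise uniform. To see this, draw $u$ from Lemma 1 in each batch, draw $g$ uniformly and independently, and set $v_\pi=\chi_\pi(g)u_\pi$. Then $v\in\mathcal P$ by Lemma 1(a). Each character $\chi_\pi$ is nontrivial, so $Ev_\pi=0$. Two positions that differ in role or batch have orthogonal characters. For two distinct positions with the same role and batch, Lemma 1(b) applies. In both cases $Ev_\pi v_{\pi'}=0$.

**Step 3: The network and the test.** Given an instance $(x_{i\pi},s_{i\pi})$ of $\mathcal P$, draw independent uniform signs $e_{ik}$ for $i\in[\Delta n]$ and $k\in[K]$. The network has three kinds of nodes, numbered in a way fixed in advance.

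- There are $K$ *hubs*, which follow nobody.
- For each $k\in[K]$, $\pi\in\Pi_k$, $x\in[n]$ and $s\in\{\pm1\}$, there is a block $\mathcal C(\pi,x,s)$ of $2L\omega_\pi$ *relays*. They follow only hub $k$.
- Each constraint $i$ has a *receiver*. It follows the block $\mathcal C(\pi,x_{i\pi},e_{ik}s_{i\pi})$ for every $k$ and every $\pi\in\Pi_k$.

In case (b), add for each $(k,x)$ a spare block $\mathcal C'(k,x)$ of $2L$ relays following hub $k$. Draw the sets $\mathcal S_i$ of Lemma 4, and let receiver $i$ also follow $\mathcal C'(k,x)$ for all $k$ and all $x\in\mathcal S_i$.

In both cases a receiver follows $2L\Omega$ relays of each hub, so its out-degree is $d$. There are at most $3dn$ hubs and relays, so $N\le2\Delta n$.

Specify model (2.1) on this network as follows. Set $\gamma_{ii}=\mu_i=0$, and take the covariates to be an intercept only. A relay has coefficient $1/2$ on its hub. Receiver $i$ has coefficient $e_{ik}/(4\Omega)$ on each relay of hub $k$ that it follows. Innovations are $N(0,1)$, except that relays have variance $N^{-2}$ in case (b).

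The receiver equations become

$$
Y_{it}=\sum_{k}e_{ik}X_{ikt}+\varepsilon_{it},\qquad
X_{ikt}=\frac1{4\Omega d}\sum_{\substack{j\in\mathcal N_i\\ j\text{ follows }k}}Y_{j(t-1)}.\tag{B.3}
$$

Here $X_{ikt}$ equals $\theta Y_{k(t-2)}$ plus independent relay noise of variance at most $2\theta^2/(L\Omega)$. Given the network, for each fixed $i$ the $X_{ikt}$ are therefore i.i.d. centered Gaussian, with variance between $\theta^2$ and $2\theta^2$.

The network is acyclic with depth two, so its stationary law can be simulated directly. Simulate the data and $\mathbf y^*$, and run $\hat f$. Write $\mathbf e_i=(e_{ik})_k$. The ideal forecast for receiver $i$ is $f_i^*=\mathbf e_i^\top\mathbf X_i^*$, where $\mathbf X_i^*\in\mathbb R^K$ is computed from $\mathbf y^*$ as in (B.3).

Let $\bar f_i$ be $\hat f_i$ clipped to $[-\|\mathbf X_i^*\|_1,\|\mathbf X_i^*\|_1]$. Clipping does not increase the distance to $f_i^*$. The algorithm accepts the instance if and only if

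$$
\Lambda=\frac1{\Delta n}\sum_{i=1}^{\Delta n}(\bar f_i-f_i^*)^2<c_1K\theta^2/4.\tag{B.4}
$$

The absolute constant $c_1>0$ is chosen so that $P\{W_1^2\operatorname{sech}^2(1+W_2)<2c_1\}\le1/40$ for independent standard normal $W_1,W_2$.

**Step 4: Instances of value at least $1-\epsilon$ are accepted.** Fix the signs $e_{ik}$ and an assignment $\varphi$ that satisfies at least a fraction $1-\epsilon$ of the constraints. On $\Gamma$, define

$$
\beta_{(\alpha,\eta),(\alpha',\eta')}=\tfrac12(-1)^{\eta\cdot\eta'}\big\{I(\alpha=\alpha')-\tfrac14\big\},
$$

and set all $\nu_g$ and $\boldsymbol\zeta_g$ to zero. For $J=1$, this is simply one within-group effect and one between-group effect.

Divide the block $\mathcal C(\pi,x,s)$ equally between the two groups $(\alpha',o_\pi)$ for which $(-1)^{r_\pi\cdot\alpha'}=s\varphi_x$. For $g=(\alpha,\eta)$, the average of $\beta_{gg_j}$ over this block is

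$$
\tfrac12(-1)^{\eta\cdot o_\pi}\Big[\tfrac12I\{(-1)^{r_\pi\cdot\alpha}=s\varphi_x\}-\tfrac14\Big]=\tfrac18\chi_\pi(g)\,s\varphi_x.
$$

If constraint $i$ is satisfied, give its receiver a group $g_i$ that witnesses (B.2). Under these GNAR coefficients, the loading of receiver $i$ on $Y_{k(t-2)}$ is

$$
\frac1{2d}\sum_{\pi\in\Pi_k}2L\omega_\pi\cdot\tfrac18\chi_\pi(g_i)\,e_{ik}s_{i\pi}\varphi_{x_{i\pi}}=\frac{Le_{ik}}{4d}=\theta e_{ik}.
$$

This is the same loading as in (B.3). The two conditional means therefore differ only by

$$
d^{-1}\sum_{j\in\mathcal N_i}(\beta_{g_ig_j}-\gamma_{ij})\varepsilon_{j(t-1)}.\tag{B.5}
$$

The mean square of (B.5) is at most $1/d$ in case (a), and at most $N^{-2}$ in case (b).

*Case (a).* Give the hubs and the unsatisfied receivers arbitrary groups. Every followed node has variance at most $5/4$, and all coefficient differences are at most one. So each hub, relay or unsatisfied receiver has mean squared approximation error at most 2. Hence

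$$
\mathcal A_G\le1/d+2\epsilon+6d/\Delta.
$$

Choose $L$, then $\Delta$ and $\epsilon$, so that this is at most $\delta$. The simulated model is then of the type in (a), and $E\Lambda\le2\mathcal R(\hat f)\le2c\,r_{G,T}$. By (B.1) and Markov's inequality, a small absolute $c$ makes the acceptance probability at least $7/8$.

*Case (b).* Take $L=1$, $\Delta=3d$ and $\epsilon$ from Lemma 4, and work on the event of that lemma. Add three groups $\mathsf h,\oplus,\ominus$. Set $\beta_{g\mathsf h}=1/2$ for every group $g$, and $\beta_{\mathsf h\oplus}=-\beta_{\mathsf h\ominus}=1/4$. All other new entries are zero. Put the hubs and the unsatisfied receivers in group $\mathsf h$. The hub and relay equations now agree exactly with the simulated ones.

For each $k$, Lemma 4 gives $\varpi_{kx}\in\{-1,0,1\}$ with $\sum_{x\in\mathcal S_i}\varpi_{kx}=e_{ik}$ for all unsatisfied $i$. Label the two relays in $\mathcal C'(k,x)$ with $\oplus$ or $\ominus$ so that their average coefficient $\beta_{\mathsf hg_j}$ is $\varpi_{kx}/4$.

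Satisfied receivers have coefficient zero on the spare blocks. Unsatisfied receivers have coefficient zero on all other blocks, and their loading on hub $k$ is $\{L/(4d)\}\sum_{x\in\mathcal S_i}\varpi_{kx}=\theta e_{ik}$. So (B.5) describes the difference in conditional means for every receiver.

The resulting exact GNAR model is of the type in (b). If the data were drawn from it, we would have $E\Lambda\le4c\,r_{G,T}+2N^{-2}$, and (B.4) would hold with probability at least $7/8-o(1)$ for a small absolute $c$.

Each receiver is observed $T+2$ times, counting $\mathbf y^*$, with unit innovation variance. By (B.5), the Kullback–Leibler divergence between this model and the simulated one is at most $\Delta n(T+2)/(2N^2)$, which tends to zero. By Pinsker's inequality, the algorithm accepts with probability at least $7/8-o(1)$.

**Step 5: Random instances are rejected.** Now the $s_{i\pi}$ are independent uniform signs. The network depends on the $e_{ik}$ only through the products $e_{ik}s_{i\pi}$. Hence the $e_{ik}$ are independent of the network and of all hub and relay values.

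Stack the $T+2$ observations of receiver $i$ as $\mathbf X_i\mathbf e_i+\boldsymbol\varepsilon_i$, where $\mathbf X_i$ is a $(T+2)\times K$ matrix. The standard bound for Gaussian matrices gives

$$
E\|\mathbf X_i\|\le\sqrt2\,\theta\big(\sqrt{T+2}+\sqrt K\big)\le1/20.
$$

So $P(\|\mathbf X_i\|>1)\le1/20$.

When $\|\mathbf X_i\|\le1$, represent the noise as

$$
\boldsymbol\varepsilon_i=\mathbf X_i\boldsymbol\upsilon_i+(\mathbf I-\mathbf X_i\mathbf X_i^\top)^{1/2}\boldsymbol\upsilon_i',
$$

with independent standard normal vectors $\boldsymbol\upsilon_i,\boldsymbol\upsilon_i'$. The observations then depend on $\mathbf e_i$ only through $\mathbf Z_i=\mathbf e_i+\boldsymbol\upsilon_i$.

Let $\mathcal F$ be the $\sigma$-field generated by the following:

- the network, all hub and relay values, and the forecaster's random bits;
- all pairs $(\mathbf Z_i,\boldsymbol\upsilon_i')$;
- the pairs $(\mathbf e_i,\boldsymbol\varepsilon_i)$ for receivers with $\|\mathbf X_i\|>1$.

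All $\bar f_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the $e_{ik}$ are independent. When $\|\mathbf X_i\|\le1$, the conditional mean of $e_{ik}$ is $\tanh Z_{ik}$, and so

$$
E\{(\bar f_i-f_i^*)^2\mid\mathcal F\}\ge\operatorname{Var}(f_i^*\mid\mathcal F)=\sum_{k=1}^K(X_{ik}^*)^2\operatorname{sech}^2Z_{ik}.
$$

By the choice of $c_1$, each term of the last sum is below $2c_1\theta^2$ with unconditional probability at most $1/40$. By Markov's inequality, at least half the terms reach that level with probability at least $19/20$.

Thus each receiver has conditional expected loss at least $c_1K\theta^2$ with probability at least $9/10$. By Markov's inequality again, this holds for at least half the receivers with probability at least $4/5$. On that event,

$$
E(\Lambda\mid\mathcal F)\ge c_1K\theta^2/2.
$$

The losses are conditionally independent and bounded by $4\|\mathbf X_i^*\|_1^2$. Hence $E\operatorname{Var}(\Lambda\mid\mathcal F)=O(1/n)$. By Chebyshev's inequality, the test (B.4) rejects with probability at least $4/5-o(1)$.

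The algorithm runs in time polynomial in $n$. Steps 4 and 5 therefore contradict Condition 4. ∎
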